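\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Assumption}{Assumption}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\sgn}{sign}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\MOM}{\mathrm{MOM}_K}
\newcommand{\ind}{\mathbf{1}}

\begin{document}
\title{Improper learning with Lipschitz and convex losses:\\
fast rates at most levels without a Bernstein condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
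\maketitle

\begin{abstract}
Fast rates for Lipschitz and convex losses are usually derived from a Bernstein condition. Every such loss belongs to a family of linear tilts indexed by a level $\tau\in[0,1]$, the main example being the quantile losses. We show that the condition can be dropped at most levels, even in misspecified models, if the estimator may leave the class.

First, for an arbitrary class, provided the risks are bounded from below, a local Bernstein inequality in $L_1$ holds at almost every level, up to an arbitrarily small slack. The oracle has to be replaced by the maximum or the minimum of two members of the class. A minmax median-of-means estimator exploits this fact with heavy-tailed and corrupted data. In $d$-dimensional linear quantile regression, with an integrable output and an $L_2/L_1$ norm equivalence on the design, its excess risk is $O(d/N)$ at almost every level. The constant depends on the level and on the distribution.

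Second, for every uniformly bounded convex class and i.i.d.\ data from any distribution, another estimator attains the local Rademacher fixed point in $L_2$ outside a data-dependent set of levels of prescribed small measure. The constant depends only on this measure, the confidence and the uniform bound. Lower bounds show that leaving the class is necessary, and that convexity is needed in the second result. Nothing is claimed at a level fixed in advance.
\end{abstract}

\section{Introduction}

This paper is about the rates that can be reached with a Lipschitz and convex loss when nothing is known about the curvature of the risk. Let $(X,Y)\in\cX\times\cY$ have distribution $P$, and let $F$ be a class of real functions on $\cX$. We work with a family of losses
\[
\ell^\tau(u,y)=\ell(u,y)-\tau u ,
\]
and call $\tau$ the \emph{level}. The following assumption is in force throughout.

\begin{Assumption}\label{ass:loss}
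For every $y\in\cY$, the function $\ell(\cdot,y)$ is convex on $\R$, and its right derivative $\ell'(\cdot,y)$ takes values in $[0,1]$.
\end{Assumption}

For $\tau\in[0,1]$, the loss $\ell^\tau$ is then convex and $1$-Lipschitz. Here are the main examples.
\begin{itemize}
\item The \textbf{quantile loss} of level $\tau$ is, up to a function of $y$, the loss $\ell^\tau$ obtained from $\ell(u,y)=(u-y)_+$.
\item \textbf{Cost-sensitive classification} is the case $u,y\in\{0,1\}$ of the quantile loss. A false negative costs $\tau$ and a false positive costs $1-\tau$.
\item Any convex $L$-Lipschitz loss $\bar\ell$, such as the \textbf{Huber}, \textbf{hinge} or \textbf{logistic} loss, is proportional to $\ell^{1/2}$ for $\ell(u,y)=\bar\ell(u,y)/(2L)+u/2$. For the Huber loss, the other levels are smoothed quantile losses.
\end{itemize}
The risk and the excess risk of a function $q$ at level $\tau$ are
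\[
R_\tau(q)=\E[\ell^\tau(q(X),Y)-\ell^\tau(0,Y)],\qquad
\cE_\tau(q)=R_\tau(q)-\inf_{f\in F}R_\tau(f).
\]
An estimator is \emph{proper} if it takes its values in $F$. The excess risk of an improper estimator can be negative.

Chinot, Lecu\'e and Lerasle \cite{CLL} bound the excess risk of minmax median-of-means (MOM) estimators on a convex class by a local Rademacher fixed point, which is of order $d/N$ for a $d$-dimensional space. They allow heavy tails and outliers, and they need no small ball assumption. The hypothesis that remains is a local version of the Bernstein condition of \cite{BM}: $\|f-f^*\|_{L_2}^2\le A\,\cE_\tau(f)$ on a sphere around the oracle $f^*$. For the quantile loss, it is checked by bounding the conditional density of $Y$ from below, see also \cite{ACL,SC}. This excludes discrete outputs, among others. Without the condition, the general bounds are of order $N^{-1/2}$, and at a prescribed level this order cannot be improved.

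One might hope that the bad levels are rare. For proper estimators they are not. In simple linear regression, every proper estimator can be forced to have excess risk of order $N^{-1/2}$ on a constant fraction of the levels (Proposition~\ref{prop:proper}). We show that, for suitable improper estimators, the bad levels are indeed rare.
\begin{enumerate}
\item Let $F$ be any class for which the risks are bounded from below (Assumption~\ref{ass:spread}). Then a Bernstein inequality in $L_1$ holds around a function $f\vee g$ or $f\wedge g$ with $f,g\in F$. Its defect is the second difference of \emph{a single concave function of the level}, whatever the size of $F$ (Theorem~\ref{th:bern}). The Bernstein constant is therefore finite at almost every level.
\item A minmax MOM estimator turns this inequality into exponential deviation bounds, under second moments and with outliers (Theorem~\ref{th:mom}). For convex classes with an $L_2/L_1$ norm equivalence, this gives a bound of the same form as in \cite{CLL}. It holds outside a set of levels of measure $\gamma$, with $A$ proportional to $1/\gamma$.
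\item For a convex class of functions with values in $[0,1]$ and i.i.d.\ data, the norm equivalence can be removed as well. For every distribution, the $L_2$ fixed point is attained outside a small, data-dependent set of levels (Theorem~\ref{th:main}).
\end{enumerate}

Improper estimators are known to avoid the Bernstein condition when the \emph{loss} is strongly convex \cite{Aud,LRS,Men,KRV}. The quantile loss is piecewise linear, so these results do not apply. The closest work in spirit is that of Bousquet and Zhivotovskiy \cite{BZ}. They combine two classifiers and obtain fast rates without a margin assumption, but the learner must be allowed to abstain at a discount. Here the loss is unchanged, and neighbouring levels supply the discount.

Omniprediction \cite{OKK,GT} handles all classification costs at once, at the rate $N^{-1/2}$. For the quantile loss integrated over the levels, fast rates hold against the best single expert \cite{VT}. Against experts chosen level by level, they are obtained in \cite{BeZ} under a curvature condition. A bound on $\int\cE_\tau\,d\tau$ would not give our conclusions, since gains at some levels can hide losses at others. All our upper bounds concern the positive part of $\cE_\tau$. The origins of the tools are indicated where they are used.

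Section~\ref{sec:bern} states the Bernstein inequality and Section~\ref{sec:mom} studies the minmax MOM estimator. Section~\ref{sec:main} treats bounded convex classes with an arbitrary design. Section~\ref{sec:lower} contains the lower bounds. The three theorems are proved in Appendix~\ref{app:main}, and two auxiliary lemmas in Appendix~\ref{app:lem}.

\paragraph*{Notations}
Norms and inner products refer to the distribution of $X$. We write $\ell^\tau_f(x,y)=\ell^\tau(f(x),y)$ and $F-F=\{f-g:f,g\in F\}$. The Lebesgue measure of a set $S$ of levels is $|S|$. The letters $c,C$ denote positive absolute constants that may change from line to line. Let $\sigma=(\sigma_i)$ be Rademacher variables independent of the data, and let $\E_\sigma$ be the expectation over them. For an i.i.d.\ sample, put $\xi_N(u)=N^{-1}\sum_{i\le N}\sigma_iu(X_i)$. For $\theta>0$, $r_2(\theta)$ denotes any $r>0$ such that
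\begin{equation}\label{eq:r2}
\E\sup_{u\in F-F:\ \|u\|_{L_2}\le r}|\xi_N(u)|\le\theta r^2 .
\end{equation}
This is the complexity parameter of \cite{CLL}, with $F-F$ in place of $F-f^*$. If $F$ is convex, \eqref{eq:r2} remains true for all larger $r$. As is customary, suprema are assumed measurable. Oracles, and the minimizers that define the estimators, are assumed to exist and to be chosen measurably in the data and the level.

\section{Bernstein's condition at almost every level}\label{sec:bern}

Let $F\subset L_1$ be arbitrary. Denote by $\cT$ the set of triples $t=(f,g,q)$ with $f,g\in F$ and $q\in\{f\vee g,f\wedge g\}$. For $h\in F$, put
\[
D(t,h)=\|f-h\|_{L_1}+\|g-h\|_{L_1}\ \ge\ \|q-h\|_{L_1}.
\]
Fix an interval $I\subset[0,1]$ and a number $\rho\in(0,1]$. The next assumption bounds the risks from below and sets the scale of the problem.

\begin{Assumption}\label{ass:spread}
There are $f_0\in F$ and $B>0$ such that $R_\tau(f_0)-R_\tau(q)\le\rho B$ for all $(f,g,q)\in\cT$ and all real $\tau$ within distance $2\rho$ of $I$.
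\end{Assumption}

If the functions in $F$ take values in $[0,1]$, it holds for every $P$ with $I=[0,1]$, $\rho=1$ and $B=3$. For the quantile loss and an integrable $Y$, it holds for every $F$ with $I=[2\rho,1-2\rho]$ and any $B\ge\E|Y-f_0(X)|/\rho$. Indeed, the quantile loss lies between $0$ and $|y-u|$.

\begin{Theorem}\label{th:bern}
Grant Assumptions~\ref{ass:loss} and~\ref{ass:spread}. There is a measure $\nu$ on $\R$, of total mass at most $2B$, with the following property. Put
\[
\omega_\tau(s)=\int(s-|\tau'-\tau|)_+\,d\nu(\tau'),\qquad
A(\tau)=\sup_{s>0}\frac{\nu((\tau-s,\tau+s))}{2s}.
\]
For every $\tau\in I$ and $\varepsilon>0$, there is $t=(f,g,q)\in\cT$ such that
\begin{equation}\label{eq:bern}
R_\tau(h)-R_\tau(q)\ \ge\ \frac s4\,D(t,h)-\omega_\tau(s)-\varepsilon
\qquad\text{for all }h\in F,\ s\in[0,\rho].
\end{equation}
Moreover, for all $s,\gamma>0$,
\begin{equation}\label{eq:max}
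\omega_\tau(s)\le A(\tau)s^2,\qquad
\int\omega_\tau(s)\,d\tau\le2Bs^2,\qquad
|\{\tau:A(\tau)>4B/\gamma\}|\le\gamma .
\end{equation}
\end{Theorem}

Let $A\ge A(\tau)$ be positive and finite, and take $s=D(t,h)/(8A)$ in \eqref{eq:bern}. This gives
\[
D(t,h)^2\le64A\,\big(R_\tau(h)-R_\tau(q)+\varepsilon\big)
\qquad\text{whenever }D(t,h)\le8A\rho ,
\]
which is a local Bernstein condition with $q$ in the role of the oracle. The proof rests on the identity
\begin{equation}\label{eq:lattice}
R_{\tau+s}(f\vee h)+R_{\tau-s}(f\wedge h)=R_\tau(f)+R_\tau(h)-s\|f-h\|_{L_1}.
\end{equation}
It holds because, at each point, $f\vee h$ and $f\wedge h$ take the same two values as $f$ and $h$. This exchange is classical in monotone comparative statics \cite{Top}, and it underlies the rearrangement of quantile curves \cite{CFG}. Here it says that two distant functions that are both good at level $\tau$ produce a gain at the levels $\tau\pm s$. Concavity in the level limits how often such gains can occur.

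\section{Minmax MOM estimators}\label{sec:mom}

\subsection{The estimators}

In this section, the data are obtained from $N$ independent copies of $(X,Y)$ by changing arbitrarily those indexed by a set $\cO$. This set may depend on the sample. Let $K$ divide $N$, and split $\{1,\dots,N\}$ into $K$ fixed blocks of equal size. Let $\MOM(\cdot)$ be a median of the $K$ block means.

Fix a level $\tau$ and a parameter $\eta>0$. For $t=(f,g,q)\in\cT$ and $h\in F$, let
\[
\cL_{t,h}=\ell^\tau_q-\ell^\tau_h+\eta\,(|f-h|+|g-h|).
\]
The estimator $\hat q_\tau$ is the third component of
\begin{equation}\label{eq:est}
\hat t\in\argmin_{t\in\cT}\ \sup_{h\in F}\ \MOM(\cL_{t,h}).
\end{equation}
If one imposes $f=g$ and $\eta=0$, this is the estimator of \cite{LL,CLL}.

\subsection{Theoretical results}

The gain in \eqref{eq:bern} is measured in $L_1$, so the complexity is localized in this norm. For $r>0$, let
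\[
\psi_K(r)=\E\sup_{u\in F-F}\frac{|\xi_N(u)|}{\|u\|_{L_1}+r}
+\sqrt{\frac KN}\,\sup_{u\in F-F}\frac{\|u\|_{L_2}}{\|u\|_{L_1}+r}.
\]
It depends neither on the outputs nor on the level.

\begin{Theorem}\label{th:mom}
There is an absolute constant $c_0$ such that the following holds. Grant Assumptions~\ref{ass:loss} and~\ref{ass:spread}, with $F\subset L_2$ and $|\cO|\le K/5$. Let $r>0$ and $c_0\psi_K(r)\le\eta\le\rho/8$. Then, for each $\tau\in I$, with probability at least $1-e^{-K/32}$,
\[
\cE_\tau(\hat q_\tau)\ \le\ \omega_\tau(8\eta)+2\eta r\ \le\ 64A(\tau)\eta^2+2\eta r .
\]
\end{Theorem}

The class need not be convex. The estimator does not use $A(\tau)$, and the function $A(\cdot)$ does not depend on $N$, $K$ or the data.

\subsection{Examples}

\paragraph*{Convex classes.}
Let $F$ be convex, and suppose that
\begin{equation}\label{eq:equiv}
\|u\|_{L_2}\le\kappa\|u\|_{L_1}\qquad\text{for all }u\in F-F .
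\end{equation}
By H\"older's inequality, this follows from an $L_{2+\varepsilon}/L_2$ equivalence on $F-F$. An equivalence of that kind is combined in \cite{CLL} with a density bound to check the Bernstein condition. Given $\gamma>0$, let
\[
A=4\kappa^2B/\gamma,\qquad \bar r=\max\big(r_2(1/A),\,A\sqrt{K/N}\big),\qquad r=\bar r/\kappa .
\]
Then $\|u\|_{L_1}+r\ge\max(\|u\|_{L_2},\bar r)/\kappa$. Since $F-F$ is star-shaped, $\psi_K(r)\le2\kappa\bar r/A$. Take $\eta=2c_0\kappa\bar r/A$, and assume that $\eta\le\rho/8$. For each $\tau\in I$ outside a fixed set of measure at most $\gamma$, with probability at least $1-e^{-K/32}$,
\[
\cE_\tau(\hat q_\tau)\le\frac CA\max\Big(r_2^2(1/A),\ \frac{A^2K}{N}\Big).
\]
This has the form of the excess risk bound of \cite[Theorem~2]{CLL}, but no Bernstein condition has been assumed.

\paragraph*{Linear regression.}
Let $F$ be contained in a $d$-dimensional space and satisfy \eqref{eq:equiv}. Expanding in an orthonormal basis gives $\psi_K(r)\le\kappa(\sqrt{d/N}+\sqrt{K/N})$ for every $r>0$. Take $\eta$ equal to $c_0$ times this bound, assume that $\eta\le\rho/8$, and let $r\to0$. With probability at least $1-e^{-K/32}$,
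\begin{equation}\label{eq:lin}
\cE_\tau(\hat q_\tau)\le\omega_\tau(8\eta)\le C\kappa^2A(\tau)\,\frac{d+K}{N}.
\end{equation}
For the quantile loss, the output only has to be integrable.

The exceptional levels can be described more finely, because $\omega_\tau(s)\le s\,\nu((\tau-s,\tau+s))$. Fix $P$, $F$ and $K$. Outside the countable set of atoms of $\nu$, the bound $\omega_\tau(8\eta)$ is $o(N^{-1/2})$. For $0<\alpha<1$, it is $O(N^{-(1+\alpha)/2})$ outside a set of Hausdorff dimension at most $\alpha$. Indeed, the set where a finite measure has infinite upper $\alpha$-density has zero $\alpha$-dimensional Hausdorff measure \cite[Theorem~6.9]{Mat}.

\paragraph*{Classification.}
Let $F$ be a $\{0,1\}$-valued class of VC dimension $1\le d\le N$, and put $v=(d\log(eN/d)+K)/N$. Sauer's lemma gives the standard bound
\[
\E\sup\{|\xi_N(u)|:u\in F-F,\ \|u\|_{L_1}\le a\}\le C\sqrt{av}\qquad\text{for }a\ge v .
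\]
Sum it over the radii $a=2^jr$ and use $\|u\|_{L_2}^2=\|u\|_{L_1}$. This yields $\psi_K(r)\le C\sqrt{v/r}$ for $r\ge v$. If $v\le c$, one can take $r=v^{1/3}$ and $\eta=Cv^{1/3}$. For every distribution and each level, with probability at least $1-e^{-K/32}$,
\begin{equation}\label{eq:vc}
\cE_\tau(\hat q_\tau)\le C(1+A(\tau))\,v^{2/3}.
\end{equation}

\section{Relaxing the norm equivalence}\label{sec:main}

For histograms, splines and most nonparametric classes, \eqref{eq:equiv} does not hold with an absolute constant. The shift $s$ in \eqref{eq:lattice} should then depend on the point $x$, and so should the choice between the maximum and the minimum. This section constructs an estimator that learns this choice.

\begin{Assumption}\label{ass:convex}
The class $F$ is convex, and its elements take values in $[0,1]$. The data are $N=2n$ independent copies of $(X,Y)$.
\end{Assumption}

Other bounded ranges reduce to $[0,1]$ by rescaling.

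\subsection{The estimator}

Fix $K\ge1$ and put $\beta=c_1\sqrt K$, where $c_1$ is the absolute constant of Lemma~\ref{lem:first}.

The first half of the sample locates the region where the oracle is uncertain. Let $P_n$ be its empirical measure, and write $\xi_\sigma(u)=n^{-1}\sum_{i\le n}\sigma_iu(X_i)$. For $\tau\in[0,1]$, define
\[
f_{\tau,\sigma}\in\argmin_{f\in F}\{P_n\ell^\tau_f-\beta\xi_\sigma(f)\},\qquad
e_\tau=\beta\,\E_\sigma\xi_\sigma(f_{\tau,\sigma})+\frac Kn,\qquad
\lambda_\tau=\frac{K}{ne_\tau}.
\]
Adding the optimality inequalities for $\sigma$ and $-\sigma$ shows that $\xi_\sigma(f_{\tau,\sigma}-f_{\tau,-\sigma})\ge0$. Hence
\begin{equation}\label{eq:sym}
\E_\sigma\xi_\sigma(f_{\tau,\sigma})=\tfrac12\,\E_\sigma\xi_\sigma(f_{\tau,\sigma}-f_{\tau,-\sigma})\ge0,
\end{equation}
and $0<\lambda_\tau\le1$. For $x\in\cX$ and $z\in[0,1]$, let
\[
\pi_\tau(x,z)=\bP_\sigma(f_{\tau,\sigma}(x)>z),\qquad w_\tau=\min(\pi_\tau,1-\pi_\tau).
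\]

The second half decides whether to move up or down inside this region. Start from the density $m_1\equiv1$ on the set of levels. For $j=1,\dots,n$, let $p_j(x,z)$ be the smallest $p\in[0,1]$ such that
\begin{equation}\label{eq:median}
\int_0^1m_j(\tau)\,\lambda_\tau\,w_\tau(x,z)\sgn(\tau-p)\,d\tau=0 .
\end{equation}
It exists by continuity, and it is a weighted median of the levels that are uncertain at $(x,z)$. Omitting the argument $(x,z)$ under the integrals, put
\begin{align*}
q_{j,\tau}(x)&=\int_0^1\big[\pi_\tau+\sgn(\tau-p_j)\,w_\tau\big]\,dz,\\
\zeta_{j,\tau}(x,y)&=\int_0^1\sgn(\tau-p_j)\,w_\tau\,\big(\ell'(z,y)-p_j\big)\,dz,\\
m_{j+1}(\tau)&=m_j(\tau)\,\big(1+\lambda_\tau\,\zeta_{j,\tau}(X_{n+j},Y_{n+j})\big).
\end{align*}
As $|\zeta_{j,\tau}|\le1/2$, the weights remain positive. The estimator is
\begin{equation}\label{eq:est2}
\tilde q_\tau=\frac1n\sum_{j=1}^nq_{j,\tau}.
\end{equation}

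The quantity $e_\tau$ is a variant of the data-dependent bounds of \cite{Kol}. Choosing a forecast so that a mixture of bets cannot grow is the defensive forecasting of \cite{VTS}, and the update is the product rule of \cite{CMS}. Threshold tests on a forecast are also used in \cite{HW,OKK}.

\subsection{Theoretical results}

\begin{Theorem}\label{th:main}
Grant Assumptions~\ref{ass:loss} and~\ref{ass:convex}. Let $K\ge1$ and
\[
\bar r^2=\max\Big(r_2^2\big(1/\sqrt K\big),\ \frac{K^{3/2}}{N}\Big).
\]
With probability at least $1-4e^{-K}$, there is a set $S\subset[0,1]$, depending on the data, such that $|S|\le e^{-K}$ and
\[
\int_{[0,1]\setminus S}\big(\cE_\tau(\tilde q_\tau)\big)_+\,d\tau\ \le\ C\bar r^2 .
\]
On this event, for every $\gamma>0$, one has $\cE_\tau(\tilde q_\tau)\le C\bar r^2/\gamma$ at all levels outside a set of measure at most $\gamma+e^{-K}$.
\end{Theorem}

No assumption is made on $P$, and $K$ is the only tuning parameter. Since $F-F$ is star-shaped, one may take $r_2(1/\sqrt K)=\sqrt K\,r_2(1)$. For fixed $K$ and $\gamma$, the rate is therefore $r_2^2(1)+1/N$. This is the order that \cite{CLL} obtains from this fixed point under a Bernstein condition with an absolute constant. As $\cE_\tau(\tilde q_\tau)\le1$, the choice $K=\log N$ gives the same bound for the integral over all of $[0,1]$.

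If $F$ is contained in a $d$-dimensional space, one may take $r_2(\theta)=\theta^{-1}\sqrt{d/N}$, so that $\bar r^2\le(Kd+K^{3/2})/N$ for every design. This covers bounded convex classes of histograms or splines at all sample sizes. By comparison, the verification of the Bernstein condition for histograms in \cite[Section~5.1]{CLL} uses a density bound and $N\gtrsim d^2$. If $F$ has uniform $L_2$-entropy $O(\epsilon^{-p})$ with $0<p<2$, the usual chaining bound gives $\bar r^2=O(N^{-2/(2+p)})$ for fixed $K$.

\section{Comparison with proper estimators and optimality}\label{sec:lower}

In this section, the loss is the quantile loss and the data are i.i.d. We first show that leaving the class is necessary.

\begin{Proposition}\label{prop:proper}
Let $X$ take the values $-1,0,1$ with probabilities $1/10,4/5,1/10$. Let $F$ be any class of affine functions that contains $x\mapsto x$ and $x\mapsto-x$. For every family $(\hat f_\tau)$ of proper estimators, there is a distribution of $Y$ given $X$, with $|Y|\le1$, such that
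\[
\int_{1/4}^{3/4}\bP\Big(\cE_\tau(\hat f_\tau)\ge\frac1{20\sqrt N}\Big)\,d\tau\ge\frac16 .
\]
\end{Proposition}

Here \eqref{eq:equiv} holds with $\kappa=\sqrt{10}$, so \eqref{eq:lin} applies with $d=2$.

\begin{proof}
Let $Y=XZ$, where $Z\in\{-1,1\}$ is independent of $X$ and has mean $\epsilon=\pm1/(2\sqrt N)$. Let $\tau\in[1/4,3/4]$. Replacing $a+bx$ by $bx$ decreases the contribution of $\{X=0\}$ to the risk by at least $|a|/5$. It increases the rest by at most $3|a|/20$. So this replacement never increases the risk.

Since $\E(Y-bX)=0$, the expected quantile loss of $bx$ is $\E|Z-b|/10\ge(1-\epsilon b)/10$, with equality for $b=\pm1$. Hence $\cE_\tau(a+bx)\ge|\epsilon|/10$ whenever $\epsilon b\le0$.

The Kullback divergence between the two laws of the sample is at most $4N\epsilon^2/5=1/5$. By Pinsker's inequality, the estimated slope satisfies $\epsilon b\le0$ with probability at least $1/3$, on average over the sign of $\epsilon$. It remains to integrate over $\tau$.
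\end{proof}

The next result applies to all estimators, proper or not.

\begin{Proposition}\label{prop:lower}
Let $N\ge d\ge1$, and let $(\check q_\tau)$ be any family of estimators.
\begin{enumerate}
\item[(a)] Let $F$ be the class of all functions from $\{1,\dots,d\}$ to $[0,1]$, and let $\sqrt{d/N}/8\le\gamma\le1/4$. For some distribution,
\[
\int_0^1\bP\Big(\cE_\tau(\check q_\tau)\ge\frac{d}{1024\,\gamma N}\Big)\,d\tau\ge\frac\gamma{14}.
\]
\item[(b)] Let $F$ be the class of $\{0,1\}$-valued functions on $\{1,\dots,d\}\times\mathbb N$ that are nonincreasing in the second variable. It has VC dimension $d$. For some distribution,
\[
\int_0^1\bP\big(\cE_\tau(\check q_\tau)\ge c\,(d/N)^{2/3}\big)\,d\tau\ge\frac1{28}.
\]
\end{enumerate}
\end{Proposition}

By (a), the order $d/(\gamma N)$ given by Theorem~\ref{th:main} with $K\asymp\log(1/\gamma)$ is optimal up to a power of $\log(1/\gamma)$. By (b), the exponent in \eqref{eq:vc} is optimal. The class in (b) satisfies \eqref{eq:r2} with $r^2\asymp d\log(eN/d)/N$ for fixed $\theta$, so Theorem~\ref{th:main} is false without convexity.

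\begin{proof}
We use Assouad's method. Let $m\ge1$ be an integer, let $0<\delta\le1/(4m)$, and put $a_k=1/4+(2k-1)/(4m)$ for $1\le k\le m$. The intervals $I_k=[a_k-\delta/2,a_k+\delta/2]$ are disjoint and have total length $m\delta$.

For (a), take $\delta=\sqrt{d/N}/8$ and $m=\lfloor\gamma/\delta\rfloor$, so that $\gamma/2\le m\delta\le\gamma$. Let $X$ be uniform. Given $X=j$, let $Y$ take values in $\{0,1/m,\dots,1\}$, with distribution function $a_k+\epsilon_j\delta$ on $[(k-1)/m,k/m)$, where $\epsilon_j=\pm1$. Flipping $\epsilon_j$ changes only the atoms at $0$ and $1$, and both have conditional mass at least $1/4$. Bounding the Kullback divergence by the $\chi^2$ divergence, the two laws of the sample are at divergence at most $32N\delta^2/d=1/2$.

For (b), take $m=\lceil(4N/d)^{1/3}\rceil$ and $\delta=1/(4m)$. Let $X$ be uniform on $\{1,\dots,d\}\times\{1,\dots,m\}$. Let $Y\in\{0,1\}$, with $\bP(Y=0\mid X=(j,k))=a_k+\epsilon_{jk}\delta$. Flipping one sign gives a divergence at most $32N\delta^2/(dm)\le1/2$.

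In both cases, $F$ contains a conditional $\tau$-quantile for every $\tau$. Fix $\tau\in I_k$, and write $\epsilon_j$ for $\epsilon_{jk}$ in case (b). Consider the conditional risk at the point $j$ on the interval $[(k-1)/m,k/m]$ in case (a), and at the point $(j,k)$ on $[0,1]$ in case (b). It is affine on this interval, with a slope of sign $\epsilon_j$ and of size at least $\delta/2$. Its global minimum is at an endpoint.

Project the prediction at this point on the interval, and rescale it to a number $b_j\in[0,1]$. Then
\[
\cE_\tau(\check q_\tau)\ge\frac{\delta}{2m}H,\qquad
H=\frac1d\sum_{j=1}^d\big|b_j-\ind\{\epsilon_j=-1\}\big|\in[0,1].
\]
For uniformly random signs, Pinsker's inequality gives $\E H\ge1/4$, hence $\bP(H\ge1/8)\ge1/7$. So some choice of signs satisfies
\[
\int_0^1\bP\Big(\cE_\tau(\check q_\tau)\ge\frac{\delta}{16m}\Big)\,d\tau\ge\frac{m\delta}7 .
\]
Both claims follow.
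\end{proof}

\section{Conclusion}

In the settings of Theorems~\ref{th:mom} and~\ref{th:main}, the Bernstein condition is needed only if one insists on a particular level or on a proper estimator. The two theorems have different strengths. The first allows unbounded classes and outliers, and its exceptional set is deterministic, but it localizes in $L_1$. The second reaches the $L_2$ fixed point for every design, but it needs a bounded convex class and clean data, and the confidence parameter multiplies the complexity. We do not know how far these features can be combined, nor whether \eqref{eq:est} can be computed efficiently.

\appendix
\section{Proofs of Theorems~\ref{th:bern}, \ref{th:mom} and~\ref{th:main}}\label{app:main}

\subsection{Proof of Theorem~\ref{th:bern}}

Define
\[
W(\tau)=\inf_{(f,g,q)\in\cT}\frac{R_\tau(f)+R_\tau(g)+2R_\tau(q)}4 .
\]
It is concave, as an infimum of affine functions of $\tau$. The function $R_\tau(f_0)-W(\tau)$ is therefore convex. Since $(f,f,f)\in\cT$ for every $f\in F$, Assumption~\ref{ass:spread} shows that it takes values in $[0,\rho B]$ within distance $2\rho$ of $I$. Hence its slopes lie in $[-B,B]$ within distance $\rho$ of $I$.

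Let $\nu$ be the measure $-W''$, restricted to the open $\rho$-neighbourhood of $I$. Its mass is at most $2B$. For $\tau\in I$ and $s\le\rho$,
\[
\omega_\tau(s)=2W(\tau)-W(\tau+s)-W(\tau-s).
\]

Choose $t=(f,g,q)\in\cT$ such that
\begin{equation}\label{eq:pivot}
R_\tau(q)+\tfrac12\big(R_\tau(f)+R_\tau(g)\big)\le2W(\tau)+\varepsilon .
\end{equation}
Let $h\in F$. Use the triple $(f,h,f\vee h)$ at level $\tau+s$ and the triple $(f,h,f\wedge h)$ at level $\tau-s$. By \eqref{eq:lattice},
\[
W(\tau+s)+W(\tau-s)\le R_\tau(f)+R_\tau(h)-\tfrac s2\|f-h\|_{L_1}.
\]
The same inequality holds with $g$ in place of $f$. Averaging the two and adding \eqref{eq:pivot} gives \eqref{eq:bern}.

The first bound in \eqref{eq:max} follows from $\omega_\tau(s)=\int_0^s\nu((\tau-a,\tau+a))\,da$. The second follows from Fubini's theorem. The third is the Hardy--Littlewood inequality on the line, $|\{A>a\}|\le2\nu(\R)/a$. \qed

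\subsection{Two lemmas}

The homogeneity argument of \cite{CLL} reduces the analysis to one sphere. We need to control all scales at once, and the following contraction inequality does so without a union bound.

\begin{Lemma}\label{lem:contr}
Let $\phi_1,\dots,\phi_N$ be convex $1$-Lipschitz functions on $\R$ that vanish at $0$. Let $U\subset\R^N$ contain $0$. Then
\[
\E\sup_{\alpha>0,\ u\in U}\Big|\sum_i\sigma_i\frac{\phi_i(\alpha u_i)}\alpha\Big|
\le C\,\E\sup_{u\in U}\Big|\sum_i\sigma_iu_i\Big| .
\]
\end{Lemma}

The second lemma is the standard uniform bound for MOM estimators \cite{LM,CLL}. In it, $\xi_N$ is applied to functions of $(X,Y)$ and refers to the uncorrupted sample.

\begin{Lemma}\label{lem:mom}
Let $a>0$, and let $\cG$ be a class with $\E\sup_{\cG}|\xi_N(G)|\le a$ and $\sqrt{K/N}\sup_{\cG}\|G\|_{L_2(P)}\le a$. If $|\cO|\le K/5$, then $\sup_{\cG}|\MOM(G)-PG|\le64a$ with probability at least $1-e^{-K/32}$.
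\end{Lemma}

\subsection{Proof of Theorem~\ref{th:mom}}

Fix $\varepsilon>0$. Let $t^*=(f^*,g^*,q^*)$ be the triple given by Theorem~\ref{th:bern}, and let $h^*$ minimize $R_\tau$ over $F$. Let $\Omega$ be the event on which
\[
|\MOM(\cL_{t,h})-P\cL_{t,h}|\le\eta\,(D(t,h)+r)
\]
for all pairs $(t,h)\in\cT\times F$ such that $t=t^*$ or $h=h^*$.

\subsubsection{Deterministic argument}

We have $P\cL_{t,h}=R_\tau(q)-R_\tau(h)+\eta D(t,h)$. On $\Omega$, the definition \eqref{eq:est} gives
\begin{align*}
\cE_\tau(\hat q_\tau)
&\le\MOM(\cL_{\hat t,h^*})+\eta r
\le\sup_{h\in F}\MOM(\cL_{t^*,h})+\eta r\\
&\le\sup_{h\in F}\big\{R_\tau(q^*)-R_\tau(h)+2\eta D(t^*,h)\big\}+2\eta r .
\end{align*}
By \eqref{eq:bern} with $s=8\eta$, the right-hand side is at most $\omega_\tau(8\eta)+\varepsilon+2\eta r$.

\subsubsection{Stochastic argument}

Write $\psi=\psi_K(r)$. Let $\cG$ be the class of the functions $\cL_{t,h}/\alpha$, where $\alpha=D(t,h)+r$ and $t=t^*$ or $h=h^*$. Since $|\cL_{t,h}|\le2(|f-h|+|g-h|)$, every $G\in\cG$ satisfies $\sqrt{K/N}\|G\|_{L_2(P)}\le4\psi$.

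We bound the Rademacher average of each of the two subfamilies separately. Take the centre $f_c=f^*$ when $t=t^*$, and $f_c=h^*$ when $h=h^*$. In both cases, $f$, $g$ and $h$ are within $L_1$-distance $D(t,h)$ of $f_c$. For any function $k$, write $u_k=(k-f_c)/\alpha$. Then $u_f,u_g,u_h$ belong to
\[
U=\Big\{\frac{\lambda u}{\|u\|_{L_1}+r}:\ u\in F-F,\ 0\le\lambda\le1\Big\},
\]
and $\E\sup_U|\xi_N|\le\psi$. Put $\phi_i(v)=\ell^\tau(f_c(X_i)+v,Y_i)-\ell^\tau(f_c(X_i),Y_i)$. At the $i$-th observation,
\[
\frac{\cL_{t,h}}\alpha=\frac{\phi_i(\alpha u_q)}\alpha-\frac{\phi_i(\alpha u_h)}\alpha
+\eta\big(|u_f-u_h|+|u_g-u_h|\big),\qquad
u_q=\frac{u_f+u_g\pm|u_f-u_g|}2 .
\]

By the usual contraction inequality \cite[Theorem~4.12]{LT}, the class $\{|u-u'|:u,u'\in U\}$ has Rademacher average at most $4\psi$. So the functions $u_q$ have Rademacher average at most $3\psi$. Lemma~\ref{lem:contr}, applied conditionally on the sample, bounds the averages of the first two terms by $C\psi$. Altogether, $\E\sup_\cG|\xi_N|\le C\psi$.

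By Lemma~\ref{lem:mom}, $\bP(\Omega)\ge1-e^{-K/32}$ if $c_0$ is large enough. The estimator does not depend on $\varepsilon$, so we may let $\varepsilon\to0$. \qed

\subsection{Proof of Theorem~\ref{th:main}}

We first show that the statistical errors at level $\tau$ are at most $Ce_\tau$. We then show that, at most levels, the gain made by the second stage compensates for them.

\subsubsection{Stochastic argument}

Let $f^*_\tau$ minimize $R_\tau$ over $F$.

\begin{Lemma}\label{lem:first}
There is an absolute constant $c_1$ such that, for each $\tau\in[0,1]$, with probability at least $1-2e^{-2K}$,
\[
\E_\sigma\cE_\tau(f_{\tau,\sigma})\le Ce_\tau
\qquad\text{and}\qquad
\sqrt{K/n}\ \E_\sigma\|f_{\tau,\sigma}-f^*_\tau\|_{L_2}\le Ce_\tau .
\]
\end{Lemma}

\begin{proof}
We drop $\tau$ from the notation and write $\cL_f=\ell^\tau_f-\ell^\tau_{f^*}$. For $\delta>0$, let
\[
U_\delta=\{f-f^*:f\in F,\ P\cL_f\le\delta\},\qquad
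\varphi(\delta)=\E\sup_{u\in U_\delta}\xi_\sigma(u),\qquad
V(\delta)=\sup_{u\in U_\delta}\|u\|_{L_2},
\]
and $M(\delta)=\max\big(\varphi(\delta),\,V(\delta)\sqrt{K/n},\,16K/n\big)$. By convexity, $U_{\alpha\delta}\subset\alpha U_\delta$ for $\alpha\ge1$. So $M$ is nondecreasing and bounded, and $M(\delta)/\delta$ is nonincreasing. In particular, $M$ is continuous.

Let $\alpha_f=\max(1,P\cL_f/\delta)$. Then $(f-f^*)/\alpha_f\in U_\delta$. The functions $\cL_f/\alpha_f$ are bounded by $1$ and have $L_2(P)$-norm at most $V(\delta)$. Since $0\in U_\delta$, we have $\E\sup_{U_\delta}|\xi_\sigma|\le2\varphi(\delta)$. Symmetrization and Lemma~\ref{lem:contr} give
\[
\E\sup_{f\in F}|(P_n-P)\cL_f|/\alpha_f\le C\varphi(\delta).
\]
By Talagrand's inequality \cite[Theorem~12.5]{BLM}, this supremum is at most $C_1M(\delta)$ with probability at least $1-e^{-2K}$, where $C_1\ge1$ is absolute. Fix $\delta$ such that $\delta=2C_1M(\delta)$. On this event,
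\begin{equation}\label{eq:iso}
P\cL_f\le2P_n\cL_f+\delta\quad\text{for all }f\in F,\qquad
P_n\cL_f\le\tfrac32\delta\quad\text{if }f-f^*\in U_\delta .
\end{equation}

Put $\Psi=\E_\sigma[\beta\xi_\sigma(f_\sigma)-P_n\cL_{f_\sigma}]$ and $\hat\varphi=\E_\sigma\sup_{U_\delta}\xi_\sigma$. Comparing $f_\sigma$ with $f^*$ gives $\Psi\ge0$. Comparing it with the elements of $f^*+U_\delta$ gives $\Psi\ge\beta\hat\varphi-3\delta/2$. The first part of \eqref{eq:iso} gives
\begin{equation}\label{eq:self}
\E_\sigma P\cL_{f_\sigma}+2\Psi\le2e+\delta .
\end{equation}
There are three cases.
\begin{itemize}
\item If $M(\delta)=16K/n$, then $\delta\le32C_1e$.
\item Suppose that $M(\delta)=\varphi(\delta)$. The conditional Rademacher average $n\hat\varphi$ is self-bounding \cite[Section~3.3 and Theorem~6.12]{BLM}. Hence $\hat\varphi\ge\varphi(\delta)/2$, except with probability $e^{-n\varphi(\delta)/8}\le e^{-2K}$.
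\item Suppose that $M(\delta)=V(\delta)\sqrt{K/n}$, so that $nV(\delta)^2\ge256K$. Fix $u\in U_\delta$ with $\|u\|^2_{L_2}\ge V(\delta)^2/2$. By Chernoff's bound, $P_nu^2\ge V(\delta)^2/4$, except with probability $e^{-2K}$. Khintchine's inequality then gives $\hat\varphi\ge\frac12\E_\sigma|\xi_\sigma(u)|\ge V(\delta)/(6\sqrt n)$.
\end{itemize}
In the last two cases, $\beta\hat\varphi\ge c_1M(\delta)/6$. With $c_1=30C_1$, this yields $\Psi\ge\delta$, and \eqref{eq:self} yields $\delta\le2e$.

In all cases, therefore, $\delta\le Ce$. By \eqref{eq:self}, $\E_\sigma P\cL_{f_\sigma}\le Ce$, which is the first claim. The second follows from
\[
\sqrt{K/n}\,\|f-f^*\|_{L_2}\le\alpha_fM(\delta)\le\delta+P\cL_f .\qedhere
\]
\end{proof}

Define the gain at step $j$ by
\[
G_{j,\tau}=\E_X\int_0^1w_\tau(X,z)\,|\tau-p_j(X,z)|\,dz,
\]
where $\E_X$ integrates over a fresh input only.

\begin{Lemma}\label{lem:second}
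There is an absolute constant $C_2$ such that
\[
\int_0^1\bP\Big(\cE_\tau(\tilde q_\tau)>C_2e_\tau-\frac1n\sum_{j=1}^nG_{j,\tau}\Big)\,d\tau\le3e^{-2K}.
\]
\end{Lemma}

\begin{proof}
Fix $(x,y)$. The function $k(z)=\ell'(z,y)-\tau$ is nondecreasing. The function $\vartheta=\pi_\tau+\sgn(\tau-p_j)w_\tau$ takes values in $[0,1]$, and its integral in $z$ is $q_{j,\tau}(x)$. Hence
\[
\int_0^{q_{j,\tau}(x)}k\ \le\ \int_0^1\vartheta k
\ =\ \E_\sigma\int_0^{f_{\tau,\sigma}(x)}k+\zeta_{j,\tau}(x,y)-\int_0^1w_\tau|\tau-p_j|\,dz .
\]
Integrate with respect to $P$, average over $j$ and use the convexity of $R_\tau$. This gives
\begin{equation}\label{eq:dec}
\cE_\tau(\tilde q_\tau)\le\E_\sigma\cE_\tau(f_{\tau,\sigma})
+\frac1n\sum_jP\zeta_{j,\tau}-\frac1n\sum_jG_{j,\tau}.
\end{equation}

It remains to bound the middle term. By \eqref{eq:median} and Fubini's theorem,
\[
\int_0^1m_j(\tau)\lambda_\tau\zeta_{j,\tau}(x,y)\,d\tau=0\qquad\text{for all }(x,y).
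\]
Therefore $\int_0^1m_{n+1}(\tau)\,d\tau=1$.

Put $\Delta_\tau(x)=\int_0^1w_\tau(x,z)\,dz$. Whatever the value of $\ind\{f^*_\tau(x)>z\}$, the indicator $\ind\{f_{\tau,\sigma}(x)>z\}$ differs from it with probability at least $w_\tau(x,z)$. So
\begin{equation}\label{eq:Delta}
|\zeta_{j,\tau}|\le\Delta_\tau\le\E_\sigma|f_{\tau,\sigma}-f^*_\tau| .
\end{equation}

For $|v|\le1/2$, we have $(1+v)^{-1}\le1-v+2v^2$. The function $\zeta_{j,\tau}$ depends only on the observations before $n+j$. Conditionally on these, the expectation of $m_j(\tau)/m_{j+1}(\tau)$ is thus at most $\exp(-\lambda_\tau P\zeta_{j,\tau}+2\lambda_\tau^2\|\Delta_\tau\|_{L_2}^2)$. Iterating,
\[
\E\,\frac{e^{Z_\tau}}{m_{n+1}(\tau)}\le1,\qquad\text{where}\quad
Z_\tau=\lambda_\tau\sum_jP\zeta_{j,\tau}-2n\lambda_\tau^2\|\Delta_\tau\|^2_{L_2}.
\]
The Cauchy--Schwarz inequality for $d\tau\otimes\bP$, together with $\int m_{n+1}=1$, gives $\int_0^1\E e^{Z_\tau/2}\,d\tau\le1$. Hence $\int_0^1\bP(Z_\tau>4K)\,d\tau\le e^{-2K}$.

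Suppose that $Z_\tau\le4K$ and that the conclusion of Lemma~\ref{lem:first} holds. By \eqref{eq:Delta} and the definition of $\lambda_\tau$,
\[
\frac1n\sum_jP\zeta_{j,\tau}\le4e_\tau+\frac{2K\|\Delta_\tau\|_{L_2}^2}{ne_\tau}\le Ce_\tau .
\]
Substituting this bound in \eqref{eq:dec} proves the lemma.
\end{proof}

\subsubsection{Deterministic argument}

Convexity of $F$ allows the Rademacher process to be dominated by one linear form that serves for all levels. Let $L_\sigma=C_2\beta\xi_\sigma$ and
\[
\Gamma_\sigma=\sup_{u\in F-F}\big\{L_\sigma(u)-\tfrac14\|u\|^2_{L_2}\big\}\in[0,\infty).
\]

\begin{Lemma}\label{lem:det}
For every sample and every $j$,
\[
\int_0^1\big(C_2e_\tau-G_{j,\tau}\big)_+\,d\tau\le\frac12\,\E_\sigma\Gamma_\sigma+\frac{C_2K}n .
\]
\end{Lemma}

\begin{proof}
We first show that, for each $\sigma$, there is $s_\sigma\in L_2$ such that
\begin{equation}\label{eq:dual}
L_\sigma(u)\le\langle s_\sigma,u\rangle+\chi_\sigma\quad\text{for all }u\in F-F,
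\qquad\text{where }\chi_\sigma=\Gamma_\sigma-\|s_\sigma\|^2_{L_2}.
\end{equation}
Let $(u_k)$ be a maximizing sequence for $\Gamma_\sigma$. The midpoints of its terms lie in $F-F$, so the parallelogram law shows that it is Cauchy in $L_2$. Call its limit $2s_\sigma$. Then $L_\sigma(u_k)\to\Gamma_\sigma+\|s_\sigma\|_{L_2}^2$. For $0<a<1$, evaluate the objective at $(1-a)u_k+au$ and let $k\to\infty$:
\[
(1-a)\big(\Gamma_\sigma+\|s_\sigma\|_{L_2}^2\big)+aL_\sigma(u)-\|(1-a)s_\sigma+au/2\|_{L_2}^2\le\Gamma_\sigma .
\]
Equality holds at $a=0$, so the derivative at $0$ is nonpositive. This is \eqref{eq:dual}. Taking $u=0$ shows that $\chi_\sigma\ge0$.

Now let $J_\sigma(x,z)=|\ind\{f_{\tau,\sigma}(x)>z\}-\ind\{f_{\tau,-\sigma}(x)>z\}|$. It takes values in $\{0,1\}$ and satisfies
\[
\int_0^1J_\sigma\,dz=|f_{\tau,\sigma}-f_{\tau,-\sigma}|,\qquad
\E_\sigma J_\sigma\le2w_\tau,\qquad
|s_\sigma|J_\sigma\le|\tau-p_j|J_\sigma+\big(|s_\sigma|-|\tau-p_j|\big)_+ .
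\]
Combining these facts with \eqref{eq:sym} and \eqref{eq:dual}, we obtain
\[
C_2e_\tau-\frac{C_2K}n=\frac12\,\E_\sigma L_\sigma(f_{\tau,\sigma}-f_{\tau,-\sigma})
\le G_{j,\tau}+\frac12\,\E_\sigma\Big[\chi_\sigma+\E_X\int_0^1\big(|s_\sigma|-|\tau-p_j|\big)_+dz\Big].
\]
The bracket is nonnegative. Neither $s_\sigma$ nor $p_j$ depends on $\tau$, and $\int_\R(|s|-|\tau-p|)_+\,d\tau=s^2$. So the integral of the bracket over $\tau\in[0,1]$ is at most $\chi_\sigma+\|s_\sigma\|^2_{L_2}=\Gamma_\sigma$.
\end{proof}

\subsubsection{End of the proof of Theorem~\ref{th:main}}

Let $\Phi_\sigma=\sup\{|\xi_\sigma(u)|:u\in F-F,\ \|u\|_{L_2}\le\bar r\}$. As $F-F$ is star-shaped, $\xi_\sigma(u)\le\Phi_\sigma(1+\|u\|_{L_2}/\bar r)$ on $F-F$. Hence
\[
\Gamma_\sigma\le C_2\beta\Phi_\sigma+(C_2\beta\Phi_\sigma/\bar r)^2 .
\]
Kahane's inequality \cite[Theorem~4.7]{LT} gives $\E_\sigma\Phi_\sigma^2\le C(\E_\sigma\Phi_\sigma)^2$. Halving the sample at most doubles a Rademacher average, so \eqref{eq:r2} gives $\E\Phi_\sigma\le2\bar r^2/\sqrt K$. By the self-bounding inequality and $K^{3/2}/N\le\bar r^2$, with probability at least $1-e^{-K}$,
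\[
\E_\sigma\Phi_\sigma\le2\,\E\Phi_\sigma+CK/n\le C\bar r^2/\sqrt K .
\]
On this event, $\E_\sigma\Gamma_\sigma\le C\bar r^2$.

Let $S$ be the set of levels where $\cE_\tau(\tilde q_\tau)>C_2e_\tau-n^{-1}\sum_jG_{j,\tau}$. By Lemma~\ref{lem:second} and Markov's inequality, $|S|\le e^{-K}$ with probability at least $1-3e^{-K}$. On the intersection of the two events, Lemma~\ref{lem:det} gives
\[
\int_{[0,1]\setminus S}\big(\cE_\tau(\tilde q_\tau)\big)_+d\tau
\le\frac1n\sum_{j=1}^n\int_0^1\big(C_2e_\tau-G_{j,\tau}\big)_+d\tau\le C\bar r^2 .
\]
The last assertion of the theorem follows from Markov's inequality. \qed

\section{Proofs of Lemmas~\ref{lem:contr} and~\ref{lem:mom}}\label{app:lem}

\begin{proof}[Proof of Lemma~\ref{lem:contr}]
Let $b=\E\sup_U|\sum_i\sigma_iu_i|$ and $Z(u)=\sup_{\alpha>0}|\sum_i\sigma_i\phi_i(\alpha u_i)/\alpha|$. We use two published theorems.
\begin{itemize}
\item By the theorem of Bednorz and Lata\l a \cite{BL}, $U\subset U_1+U_2$, where $\sup_{U_1}\|u\|_1\le Cb$ and $U_2$ has Gaussian mean width at most $Cb$.
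\item By generic chaining and the majorizing measure theorem \cite[Chapter~2]{Tal}, if $\|Z(u)-Z(v)\|_{\psi_2}\le C\|u-v\|_2$ for all $u,v$, then $\E\sup_{u,v\in U_2}|Z(u)-Z(v)|$ is at most a constant times the Gaussian mean width of $U_2$.
\end{itemize}

We check the condition on the increments. With $\phi_i'$ the right derivative,
\[
|Z(u)-Z(v)|\le\sup_{\alpha>0}\Big|\sum_i\sigma_i\int_{v_i}^{u_i}\phi_i'(\alpha z)\,dz\Big| .
\]
Split each integral into its parts over $z>0$ and over $z<0$. Since $\phi_i'$ is monotone, each part defines a curve $k(\alpha)\in\R^N$ with monotone coordinates, and $|k_i|\le a_i:=|u_i-v_i|$. Choose signs so that every term of $H(\alpha)=\sum_i\pm a_ik_i(\alpha)$ is nondecreasing. Then
\[
\|k(\alpha)-k(\alpha')\|_2^2\le2|H(\alpha)-H(\alpha')|,\qquad |H|\le\|a\|_2^2 .
\]
So the curve lies in the ball of radius $\|a\|_2$. For $\epsilon\le1$, it is covered by $C/\epsilon^2$ balls of radius $\epsilon\|a\|_2$. Dudley's entropy bound gives $\|\sup_\alpha|\langle\sigma,k(\alpha)\rangle|\,\|_{\psi_2}\le C\|a\|_2$, as required.

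We also have $Z(0)=0$ and $|Z(u)-Z(v)|\le\|u-v\|_1$. Since $0\in U$, some $v_0\in U_2$ satisfies $\|v_0\|_1\le Cb$. For $u=u_1+u_2\in U$,
\[
Z(u)\le\|u_1\|_1+|Z(u_2)-Z(v_0)|+\|v_0\|_1 .
\]
Taking the supremum and then the expectation proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mom}]
Let $P_k$ be the empirical measure of the $k$-th block of the uncorrupted sample. Put $Z_k(G)=(P_k-P)G/(32a)$ and $\phi(z)=\min(1,(|z|-1)_+)$. Then $\ind\{|z|\ge2\}\le\phi(z)\le z^2$, so $\E\phi(Z_k(G))\le1/1024$. Symmetrization over the blocks, contraction, and a second symmetrization within the blocks give
\[
\E\sup_{G\in\cG}\sum_{k=1}^K\big[\phi(Z_k(G))-\E\phi(Z_k(G))\big]
\le\frac{4K}{32a}\,\E\sup_{G\in\cG}|\xi_N(G)|\le\frac K8 .
\]
By the bounded differences inequality, this supremum is at most $K/4$ with probability at least $1-e^{-K/32}$. On this event, for every $G$, the number of blocks that are corrupted or satisfy $|Z_k(G)|\ge2$ is at most $K(1/5+1/4+1/1024)<K/2$. Every median of the block means is then within $64a$ of $PG$.
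\end{proof}

\end{document}
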